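# A short proof of the regret and outage bounds for online resource allocation in edge computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chouayakh and Destounis stated, without proof, bounds on the regret, constraint violation and number of service outages of an online resource reservation algorithm. We derive all of them, with the stated constants, from one elementary inequality. The hypotheses are convexity, bounded costs and subgradients, a bounded decision set and a Slater point common to all slots. Three details of the printed statement have to be settled: a time index, an undefined constant and the meaning of a radius. Examples show why each matters. When the Slater margin does not shrink with the horizon $T$, the same inequality improves the number of outages from $\mathcal O(T^{7/8})$ to $\mathcal O(T^{1/2})$ and the violation from $\mathcal O(T^{5/8})$ to $\mathcal O(T^{1/4})$, with unchanged parameters.**

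***Index Terms*—Online convex optimization, time-varying constraints, service outages, edge computing.**

## I. Introduction

An edge computing system reserves processing and radio resources before it sees the demand. Reserving too much is costly, while reserving too little, by however small an amount, interrupts the service. Chouayakh and Destounis [1] therefore measure a reservation policy by its regret, by the total size of its constraint violations (the *fit*) and by their number (the *outage fit*). Their main theorem bounds all three for a primal-dual algorithm. Its proof is omitted in [1], and we know of no published one.

The setting is Online Convex Optimization (OCO). Zinkevich [2] bounded the static and dynamic regret of projected gradient descent by following the squared distance to a benchmark. Mahdavi et al. [3] handled long-term constraints through a regularized Lagrangian. They also tightened the constraints by a margin, and used minimax duality to bound the resulting loss in optimal cost.

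The closest analyses are those of Yuan and Lamperski [4] and Kriouile et al. [5]. The former introduced the multiplier rule used in [1], under which the squared violations absorb the error of the gradient step. The latter treat time-varying constraints and dynamic regret, without a margin or an outage count. Yi et al. [6] observed that a Slater point adds a term linear in the violations, which improves the fit. For a fixed constraint, Hutchinson and Alizadeh [7] replace the multipliers by a feasibility step, and pay for the margin through an error-bound lemma.

Our proof uses the distance argument of [2], the cancellation of [4] and the linear term of [6]. We also pull the benchmark toward an interior point, as is standard in bandit optimization [8], and count outages much as perceptron mistakes are counted [9]. These devices are not new. Our contributions are the following:

1) We prove [1, Theorem 1], read as specified in Section IV, by two substitutions in one inequality. The proof needs no Lagrangian regret bound, duality or sensitivity theorem.
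2) We obtain better fit and outage rates from the same inequality, provided that the Slater margin or the algorithm's stability factor stays away from zero.
3) We show that, in the general convex setting, the statement fails if any of the three details is left as printed.

## II. System Model and Problem Formulation

We recall the model of [1] only to explain where the constants of the theorem come from.

### A. Model components

In slot $t=1,\dots,T$ the operator chooses a vector $x^t\in\Omega$ of task flows and transmission powers. The polytope $\Omega$ is cut out of a box by flow conservation inequalities. If $R$ is the length of the diagonal of the box, then $\Omega$ lies in a ball of diameter $R$. A cost $f^t$ and constraint functions $g_1^t,\dots,g_M^t$ are revealed after $x^t$ is chosen.

### B. Cost function

The cost is a nonnegative combination of linear cloud delays, squared powers and queueing delays. A queueing delay is a convex extension of $1/s$, where $s$ is capacity minus load, a concave function of $x$.

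The theorem is expressed through bounds $F$ and $G$ on the costs and their gradients, so the extension must admit such bounds. (The formula printed in [1] for wireless links needs modification near zero power, where it is unbounded.) One may, for instance, continue $1/s$ by its tangent below a positive threshold. This function of $s$ is convex, nonincreasing and Lipschitz. With bounded channel gains and path delays, the costs are then convex, uniformly bounded and uniformly Lipschitz.

### C. Constraints

The requirements are $g_i^t(x^t)\le0$. A demand constraint is the demand minus a sum of flows, so it is affine with a fixed gradient. A link constraint has the form $w-b_w\log_2(1+\kappa p)$, for flow $w$, power $p\ge 0$, bandwidth $b_w$ and gain $\kappa\ge0$. It is convex, and its gradient has norm at most $1+b_w\kappa/\ln2$.

## III. Design Objectives

Write $[s]^+=\max\{s,0\}$. The performance measures are those of [1].

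- **Static regret:** Let $x_*$ minimize $\sum_t f^t$ over the points of $\Omega$ that satisfy the constraints of every slot. Then
$$\mathrm{Reg}_s^T=\sum_{t=1}^T\big(f^t(x^t)-f^t(x_*)\big).$$

- **Dynamic regret:** Let $x_*^t$ minimize $f^t$ over the points of $\Omega$ that satisfy the constraints of slot $t$. Then
$$\mathrm{Reg}_d^T=\sum_{t=1}^T\big(f^t(x^t)-f^t(x_*^t)\big).$$
The variation of a sequence is $V(u^{1:T})=\frac12\sum_{t=2}^T\|u^t-u^{t-1}\|$. The sum in [1] also has a term for $t=1$, which we do not need.

- **Fit:** The total size of the violations is
$$\mathrm{Fit}^T=\sum_{t=1}^T\sum_{i=1}^M[g_i^t(x^t)]^+.$$

**Definition 1** (Outage fit [1])**.** *An outage is a pair $(t,i)$ with $g_i^t(x^t)\ge0$. The number of outages is $\mathrm{OutageFit}^T$.*

## IV. Online Algorithm

We use the following two assumptions and no other property of the model. The symbol $\nabla$ denotes the subgradient used by the algorithm.

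**Assumption 1.** *The set $\Omega$ is closed, convex and contained in a Euclidean ball of diameter $R$. All $f^t$ and $g_i^t$ are convex, and on $\Omega$ we have $|f^t|\le F$, $\|\nabla f^t\|\le G$ and $\|\nabla g_i^t\|\le G$.*

As in [1], the parameters satisfy $\alpha>0$, $0<\epsilon\le1$ and $\sigma>MG^2/\epsilon^2$. Thus the stability factor
$$\beta=1-\frac{MG^2}{\sigma\epsilon^2}$$
lies in $(0,1]$.

**Assumption 2.** *There are $\bar x\in\Omega$ and $\delta\ge\epsilon$ such that $g_i^t(\bar x)\le-\delta$ for all $i$ and $t\le T$.*

The Slater assumption of [1] is the case $\delta>\epsilon$. The algorithm knows neither $\bar x$ nor $\delta$.

The algorithm takes a projected gradient step of size $\alpha$ on $f^t+\sum_i\lambda_i^t[1+g_i^t/\epsilon]^+$, with
$$\lambda_i^t=\frac{h_i^t}{\alpha\sigma},\qquad h_i^t=\Big[1+\frac{g_i^t(x^t)}{\epsilon}\Big]^+. \tag{1}$$
Substituting the multipliers gives the following form.

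---
**Algorithm 1** The method of [1] with the multipliers eliminated

1: Choose any $x^1\in\Omega$.
2: **for** $t=1,\dots,T$ **do**
3: &emsp;Reserve $x^t$ and observe $f^t,g_1^t,\dots,g_M^t$.
4: &emsp;Set $a^t=\alpha\nabla f^t(x^t)$ and $v^t=\frac1{\sigma\epsilon}\sum_i h_i^t\nabla g_i^t(x^t)$.
5: &emsp;Set $x^{t+1}=\mathcal P_\Omega(x^t-a^t-v^t)$, where $\mathcal P_\Omega$ is the Euclidean projection.
6: **end for**

---

We read three details of [1] as follows. Section V justifies each choice.

- The multiplier in (1) uses the constraints of slot $t$, as in [5, Eq. (22)]. Equation (6) of [1] prints those of slot $t-1$. The rule (1) is causal, since $\lambda^t$ is needed only after slot $t$.
- The constant $C$ in the regret bound is not defined in [1]. We prove the bound with $C=2F/(M\delta)$.
- Lemma 2 of [1] provides some $R$ bounding the distances in $\Omega$. We choose the diameter of an enclosing ball, such as the diagonal of the box. Remark 1 covers every other choice.

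The theorem rests on one inequality.

**Lemma 1.** *Let Assumption 1 hold, and let $u^1,\dots,u^T\in\Omega$ satisfy $g_i^t(u^t)\le-\gamma$ for all $i,t$. Then Algorithm 1 satisfies*
$$\sum_t\big(f^t(x^t)-f^t(u^t)\big)+\frac1{\alpha\sigma}\sum_{t,i}h_i^t\Big(\beta h_i^t+\frac\gamma\epsilon-1\Big)\le\frac{R^2}{2\alpha}+\frac{RV(u^{1:T})}{\alpha}+\alpha G^2T. \tag{2}$$

*Proof.* Put $D^t=\frac12\|x^t-u^t\|^2-\frac12\|x^{t+1}-u^t\|^2$, and drop the index $t$ for the moment. Projection does not increase the distance to $u$, and $\frac12\|a+v\|^2\le\|a\|^2+\|v\|^2$. Hence
$$D\ge\big(\langle a,x-u\rangle-\|a\|^2\big)+\big(\langle v,x-u\rangle-\|v\|^2\big).$$
By convexity, the first bracket is at least $\alpha(f(x)-f(u))-\alpha^2G^2$. For the second, convexity and the Cauchy–Schwarz inequality give
$$\langle v,x-u\rangle\ge\frac1{\sigma\epsilon}\sum_ih_i\big(g_i(x)+\gamma\big)=\frac1\sigma\sum_ih_i\Big(h_i+\frac\gamma\epsilon-1\Big),$$
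$$\|v\|^2\le\frac{MG^2}{\sigma^2\epsilon^2}\sum_ih_i^2=\frac{1-\beta}{\sigma}\sum_ih_i^2.$$
So the left side of (2) is at most $\alpha G^2T+\frac1\alpha\sum_tD^t$.

Place the origin at the center of the ball. For $x,u\in\Omega$, the function $\Phi(x,u)=\frac12\|x-u\|^2-\frac12\|u\|^2=\frac12\|x\|^2-\langle x,u\rangle$ lies between $-R^2/8$ and $3R^2/8$. Since $D^t=\Phi(x^t,u^t)-\Phi(x^{t+1},u^t)$ and $\|x^t\|\le R/2$,
$$\sum_tD^t=\Phi(x^1,u^1)-\Phi(x^{T+1},u^T)+\sum_{t=2}^T\langle x^t,u^{t-1}-u^t\rangle\le\frac{R^2}2+RV(u^{1:T}).\qquad\square$$

To state the bounds in the form of [1], set
$$C=\frac{2F}{M\delta},\qquad\beta_\epsilon=1-\frac{M(G+\epsilon)^2}{\sigma\epsilon^2},\qquad K=2\alpha\sigma FT+\frac{R^2}2\sigma+\alpha^2\sigma\frac{(G+\epsilon)^2}{\epsilon^2}T.$$

**Theorem 1.** *Under Assumptions 1 and 2, with $\alpha>0$, $0<\epsilon\le1$ and $\sigma>MG^2/\epsilon^2$, Algorithm 1 satisfies*
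$$\mathrm{Reg}_d^T\le\epsilon MCT+\frac{RV(x_*^{1:T})}\alpha+\frac{R^2}{2\alpha}+\alpha\frac{(G+\epsilon)^2}{\epsilon^2}T, \tag{3}$$
*and $\mathrm{Reg}_s^T$ obeys the same bound without the variation term. Moreover,*
$$\mathrm{OutageFit}^T+\frac{\mathrm{Fit}^T}\epsilon\le\min\left\{\sqrt{\frac{MTK}\beta},\ \frac K{\beta+\delta/\epsilon-1}\right\}. \tag{4}$$
*In particular, whenever $\beta_\epsilon>0$,*
$$\mathrm{OutageFit}^T\le\frac{MT^{1/2}}{\beta_\epsilon}\sqrt K,\qquad\mathrm{Fit}^T\le\epsilon\,\frac{MT^{1/2}}{\beta_\epsilon}\sqrt K. \tag{5}$$
*Suppose further that $F,G,R,M,\delta$ do not depend on $T$, and that $\alpha=\Theta(T^{-3/4})$, $\epsilon=\Theta(T^{-1/4})$ and $\sigma=\Theta(T^{1/2})$. Then*
$$\boxed{\mathrm{Reg}_d^T=\mathcal O\big(T^{3/4}\max\{1,V(x_*^{1:T})\}\big)}\qquad\boxed{\mathrm{Reg}_s^T=\mathcal O(T^{3/4})}$$
$$\boxed{\mathrm{OutageFit}^T=\mathcal O(T^{1/2})}\qquad\boxed{\mathrm{Fit}^T=\mathcal O(T^{1/4})}$$

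*Proof.* Note that $G\le(G+\epsilon)/\epsilon$, because $\epsilon\le1$.

*Regret.* Let $\theta=\epsilon/\delta\in(0,1]$ and $u^t=(1-\theta)x_*^t+\theta\bar x$. Then $V(u^{1:T})=(1-\theta)V(x_*^{1:T})$, and convexity gives
$$g_i^t(u^t)\le-\epsilon,\qquad f^t(u^t)-f^t(x_*^t)\le2F\theta=\epsilon MC.$$
Apply (2) with $\gamma=\epsilon$ and discard its second sum, which is nonnegative. This proves (3). Replacing $x_*^t$ by $x_*$ gives the static bound.

*Outages and fit.* Apply (2) with $u^t=\bar x$ and $\gamma=\delta$. The variation is zero and the first sum is at least $-2FT$, so
$$\sum_{t,i}h_i^t\Big(\beta h_i^t+\frac\delta\epsilon-1\Big)\le K. \tag{6}$$
At an outage, $h_i^t=1+g_i^t(x^t)/\epsilon\ge1$. The left side of (4) is therefore exactly the sum of $h_i^t$ over the outages. The first bound in (4) follows from Cauchy–Schwarz, since (6) gives $\sum_{t,i}(h_i^t)^2\le K/\beta$. The second follows because all terms of (6) are nonnegative and each outage contributes at least $h_i^t(\beta+\delta/\epsilon-1)$. The first bound implies (5), as $0<\beta_\epsilon\le\beta\le1\le M$.

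*Rates.* The stated parameters give $K=\mathcal O(T^{3/4})$ and $\delta/\epsilon=\Theta(T^{1/4})$. Substitute them in (3) and in the second bound of (4). $\square$

Inequalities (3) and (5) and the two regret rates are those of [1]. The last two rates imply the $\mathcal O(T^{7/8})$ and $\mathcal O(T^{5/8})$ stated there. If $\delta$ shrinks with $T$ but $\beta$ stays away from zero, (4) still gives $\mathcal O(T^{3/4})$ outages and fit $\mathcal O(T^{1/2})$.

**Remark 1.** Suppose that $R$ only bounds the diameter of $\Omega$. Then everything above holds with $2V$ in place of $V$, which affects only the variation term of the dynamic regret. To see this, telescope in Lemma 1 with $\Phi(x,u)=\frac12\|x-u\|^2$. On $\Omega$ this function lies in $[0,R^2/2]$ and is $R$-Lipschitz in $u$.

**Remark 2.** The main saving over earlier arguments is in the treatment of the margin. Applied to the tightened constraints, the analyses of [4], [5] compare the algorithm only with points that satisfy those constraints. The route back to the true benchmark in [3], [7] passes through the tightened optimization problem and a sensitivity result for it. Those results concern a static benchmark, and (3) would need a further argument to control the variation. Here one convex combination controls feasibility, cost and variation together. In addition, the exact expression for the left side of (4) replaces [1, Lemma 1] and treats both violation measures at once.

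## V. Examples

The following examples show that the three readings in Section IV respond to actual failures of the printed statement. They are instances of the general convex problem, with $M=1$, rather than of the full network model.

*The time index.* Take $\Omega=[0,1]$, $f^t=0$, $\epsilon<1/4$ and $x^1=1/4$. Let $g^t(x)=-x$ for odd $t$ and $g^t(x)=1/2-x$ for even $t$. Assumption 2 holds with $\bar x=1$ and $\delta=1/2$. Suppose that $\lambda^t$ is computed from $g^{t-1}(x^t)$, as printed in [1]. In odd slots the gradient of $[1+g^t/\epsilon]^+$ vanishes at $1/4$, and in even slots the multiplier vanishes. The iterate never moves, so there are $\lfloor T/2\rfloor$ outages.

*The constant $C$.* Take $\Omega=[0,1]$, $f^t(x)=x$ and $g^t(x)=-\delta x$ with $\epsilon<\delta\le1$, so that $F=G=R=1$. Both benchmarks equal $0$. Suppose that $\alpha\sigma\le1/2$, which holds for large $T$ under the parameters of Theorem 1. The update
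$$x\mapsto\mathcal P_\Omega\Big(x-\alpha+\frac\delta{\sigma\epsilon}\Big[1-\frac{\delta x}\epsilon\Big]^+\Big)$$
fixes the point $\frac\epsilon\delta\big(1-\frac{\alpha\sigma\epsilon}\delta\big)\ge\frac\epsilon{2\delta}$. Started there, the algorithm has regret at least $\epsilon T/(2\delta)$, a quarter of the first term of (3). For $\delta=2\epsilon$ the Slater assumption of [1] holds, yet the regret is at least $T/4$. Thus $C$ must depend on the margin, and the regret rates can fail when the margin shrinks with $T$.

*The radius.* Let $\pi(x_1,x_2,x_3)=(x_3,x_1,x_2)$, $p=(9,0,0)$ and $q=(-2,8,3)$. Let $\Omega$ be the convex hull of $p$, $q$ and their cyclic shifts. The squared distances between these six points are $14$, $104$, $150$, $162$ and $194$. So $\Omega$ has diameter $\sqrt{194}$, while $\|q-\pi q\|=\sqrt{150}$.

For an integer $k\ge2$ take $T=k^4$, $\alpha=9/k^3$, $\epsilon=1/k$ and $g^t\equiv-1$, so that $v^t=0$. Start at $p$ and use the cost $f(x)=x_1-x_2$ for $k^3$ slots. Its unique minimizer is $q$, with value $-10$. The iterate moves in equal steps from $p$ to $\pi p$ and pays $\sum_{j=0}^{k^3-1}(9-18j/k^3)=9$ in total. Continue with $f\circ\pi^{-1}$, $f\circ\pi^{-2}$ and so on, for $k$ blocks in all. With $R=\sqrt{194}$ we obtain
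$$\mathrm{Reg}_d^T\ge10\,T,\qquad\frac{RV(x_*^{1:T})}\alpha\le\frac{\sqrt{194\cdot150}}{18}\,T<9.5\,T.$$
The other terms of (3) are $\mathcal O(T^{3/4})$ for any fixed $C$. Hence (3) can fail when $R$ is merely the diameter of $\Omega$, and the variation term must then be enlarged, as in Remark 1.

## VI. Conclusion

With the three details settled, the guarantees of Chouayakh and Destounis follow from inequality (2) under Assumptions 1 and 2. A benchmark pulled toward the Slater point gives the regret, and the Slater point itself gives the fit and the outages. For a fixed Slater margin, the original parameters already yield $\mathcal O(T^{1/2})$ outages and fit $\mathcal O(T^{1/4})$. The argument requires subgradients, so it does not address the bandit setting proposed as future work in [1].

## References

[1] A. Chouayakh and A. Destounis, "Towards no regret with no service outages in online resource allocation for edge computing," in *IEEE ICC*, 2022.

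[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003, pp. 928–936.

[3] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, 2012.

[4] J. Yuan and A. Lamperski, "Online convex optimization for cumulative constraints," in *NeurIPS*, 2018, pp. 6137–6146.

[5] S. Kriouile, D. Tsilimantos, and T. Giannakas, "Distributed no-regret edge resource allocation with limited communication," *arXiv preprint arXiv:2304.05355*, 2023.

[6] X. Yi *et al.*, "Distributed online convex optimization with adversarial constraints: Reduced cumulative constraint violation bounds under Slater's condition," *arXiv preprint arXiv:2306.00149*, 2023.

[7] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," in *ICML*, 2025, arXiv:2502.13112.

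[8] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *ACM-SIAM SODA*, 2005.

[9] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.
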